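# A short proof of the asymptotic variance formula for block one-unit FastICA

Claude

*Autonomous unpublished manuscript*

**Keywords:** Independent component analysis; FastICA algorithm; Piecewise stationary model; Asymptotic normality; Cramér–Rao lower bound

## Abstract

We give a short, self-contained proof of the formula of Koldovský, Málek, Tichavský, Deville and Hosseini for the asymptotic variance of one iteration of block one-unit FastICA started from the correct de-mixing matrix. The iteration is a least-squares regression, and its normal equations reduce each off-diagonal gain to a single sample mean. The distributions and the finite variances of the sources may change from block to block, and the nonlinearities need only one continuous derivative. We require the moments in the published statement to exist locally uniformly. This is automatic for the nonlinearities implemented in Block EFICA, and a counterexample shows that the statement is false if the requirement is omitted. For constant variances, we also recover the optimum weights and, given regular known score functions, the asymptotic efficiency of the refined estimate.

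## 1. Introduction

In independent component analysis (ICA), one observes $N$ samples of a mixture

$$\mathbf{x}=\mathbf{A}\mathbf{s} \tag{1}$$

of $d$ independent sources, where $\mathbf A$ is an unknown regular matrix. Koldovský et al. [1] adapted the FastICA algorithm [2] to sources whose distributions change between blocks of samples. The theory of their method, Block EFICA, rests on Proposition 1 of [1], which gives the limiting distribution of the separation error after one iteration.

The proof in [1] modifies the stationary analysis of Tichavský, Koldovský and Oja [3], through substitutions and recomputations ranging over Eqs. (40)–(75) of that paper. Later treatments of stationary sources study the fixed point of the iteration. Ilmonen et al. [4] obtain a linear representation of the error from estimating equations, taking a stochastic Taylor expansion as a hypothesis. Wei [5,6] uses the theory of M-estimators, with polynomial growth and moment conditions in [5]. These results do not cover changing variances, for which the outcome of one iteration depends on the starting point even to first order.

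The present proof never expands the sphered data or the updated de-mixing vector. It writes the iteration as a regression on the sources and applies the mean value theorem once, with one estimate controlling all remainders. The variance is then the second moment of a single product, so no covariances have to be computed and assembled. Only elementary limit theorems are used, and no result is taken from [1] or [3].

Several ingredients are known. The regression is a restatement of Hyvärinen's iteration for unsphered data [2]. The first-order expansion of the starting point comes from [3], and our linear representation is a piecewise stationary counterpart of the one in [4, Theorem 2.2]. Bounding remainders by a local envelope is a standard device in estimation theory [7].

Sections 2 and 3 describe the model and the iteration. Section 4 states the result, explains the one assumption that we add to [1], and derives the consequences for Block EFICA. The whole proof of the main result is in Appendix A.

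## 2. Piecewise stationary model

The $N$ samples are independent and are divided into $M$ blocks of equal length. In block $m$, the source vector is distributed as $\mathbf s^{(m)}$, whose components are independent. The numbers $d$ and $M$ are fixed, and $N\to\infty$.

We write $\langle f\rangle$ for the mean of a signal $f$ over all $N$ samples. If $f$ equals $f^{(m)}(\mathbf s)$ in block $m$, we put

$$\overline{\mathrm E}[f]=\frac1M\sum_{m=1}^M \mathrm E[f^{(m)}(\mathbf s^{(m)})].$$

The classical limit theorems apply in each of the $M$ independent blocks. Thus $\langle f\rangle\to\overline{\mathrm E}[f]$ for integrable $f$. For square-integrable $f$ with zero mean in every block, $N^{1/2}\langle f\rangle$ converges in distribution to $\mathcal N(0,\overline{\mathrm E}[f^2])$.

Limits of random quantities are in probability unless stated otherwise. The sample matrices inverted below are regular with probability tending to one, and we work on that event.

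## 3. Block one-unit FastICA

### 3.1. The iteration

Let $\mathbf z$ be a linear transform of $\mathbf x$ with $\langle\mathbf z\mathbf z^T\rangle=\mathbf I$. The sources have zero mean, and no sample mean is subtracted; see [6] for the effect of centering.

For the $k$-th source, fix nonrandom weights $\lambda_k^{(m)}$ and functions $g_k^{(m)}$, and let $h_k$ act as $\lambda_k^{(m)}g_k^{(m)}$ in block $m$. Up to a constant factor, iteration (19) of [1] is

$$\mathbf w^+=\langle\mathbf z\,h_k(y)\rangle-\hat\nu\,\mathbf w,\qquad y=\mathbf w^T\mathbf z,\qquad \hat\nu=\langle h_k'(y)\rangle. \tag{2}$$

The new output $y^+=\mathbf w^{+T}\mathbf z$ defines the $k$-th row of the gain matrix through $y^+/\|\mathbf w^+\|=\sum_\ell \mathbf G_{k\ell}s_\ell$.

Since $\mathbf w=\langle\mathbf z y\rangle$ and $\mathbf w^+=\langle\mathbf z y^+\rangle$, and since $\mathbf s$ is an invertible linear transform of $\mathbf z$, Eq. (2) is equivalent to

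$$\big\langle\mathbf s\,(y^++\hat\nu y)\big\rangle=\big\langle\mathbf s\,h_k(y)\big\rangle. \tag{3}$$

In other words, *$y^++\hat\nu y$ is the least-squares fit of $h_k(y)$ by the sources*. Neither $\mathbf A$ nor the sphering transform appears in (3).

### 3.2. The starting point

Let $u_j=s_j/\langle s_j^2\rangle^{1/2}$ and $\mathbf R=\langle\mathbf u\mathbf u^T\rangle$. The exact de-mixing matrix, which maps $\mathbf z$ to $\mathbf u$, is in general not orthogonal. Following [3], we take the *correct de-mixing matrix* to be its symmetric orthogonalization, so that the $k$-th iteration starts from

$$y=(\mathbf R^{-1/2}\mathbf u)_k. \tag{4}$$

This is the start that produces the formula of [1]. We also treat the *exact start* $y=s_k$.

## 4. Performance analysis

By independence of the sources, the constants in Eq. (23) of [1] can be written as follows, with $h_k$ and $h_k'$ evaluated at $s_k$:

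$$
\begin{aligned}
&\overline\mu_k=\overline{\mathrm E}[s_kh_k], &&\overline\nu_k=\overline{\mathrm E}[h_k'], &&\overline\tau_k=\overline\nu_k-\overline\mu_k,\\
&\overline\mu_{k\ell}=\overline{\mathrm E}[s_kh_ks_\ell^2], &&\overline\nu_{k\ell}=\overline{\mathrm E}[h_k's_\ell^2], &&\overline\beta_{k\ell}=\overline{\mathrm E}[h_k^2s_\ell^2],\\
&\overline\sigma^2_{k\ell}=\overline{\mathrm E}[s_k^2s_\ell^2], &&\alpha_{k\ell}=\overline\mu_k+(\overline\nu_{k\ell}-\overline\nu_k)/2.
\end{aligned}
$$

Let $\mathcal B_\delta(s)$ denote the interval $\{x:|x-s|\le\delta(1+|s|)\}$.

**Proposition 1.** *Suppose that, for all $k$ and $m$,*

(i) *$s_k^{(m)}$ has zero mean and finite variance, and $\overline{\mathrm E}[s_k^2]=1$;*

(ii) *$g_k^{(m)}$ is continuously differentiable;*

(iii) *with $g=g_k^{(m)}$ and $s=s_k^{(m)}$, the expectations $\mu_k^{(m)}=\mathrm E[sg(s)]$, $\nu_k^{(m)}=\mathrm E[g'(s)]$ and $\beta_k^{(m)}=\mathrm E[g^2(s)]$ exist;*

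(iv) *one iteration (2) is performed from the start (4);*

(v) *condition (iii) holds locally uniformly, that is, for some $\varepsilon>0$,*

$$\mathrm E\Big[\sup_{x\in\mathcal B_\varepsilon(s)}\big(g^2(x)+|g'(x)|\big)\Big]<\infty .$$

*If $\overline\tau_k\ne0$ and $\ell\ne k$, then*

$$|\overline\tau_k|\,\mathbf G_{k\ell}=\big\langle s_\ell\,(h_k(s_k)-\alpha_{k\ell}s_k)\big\rangle+o_p(N^{-1/2}), \tag{5}$$

*and $N^{1/2}\mathbf G_{k\ell}$ converges in distribution to $\mathcal N(0,V_{k\ell})$, where*

$$V_{k\ell}=\frac{\overline\beta_{k\ell}+\alpha_{k\ell}^2\overline\sigma_{k\ell}^2-2\alpha_{k\ell}\overline\mu_{k\ell}}{\overline\tau_k^2}. \tag{6}$$

*For the exact start, (i)–(iii) alone give the same conclusions with $\overline\mu_k$ in place of $\alpha_{k\ell}$.*

**Proof.** See Appendix A.

### 4.1. Role of the assumptions

Eq. (6) is Eq. (22) of [1]. Our hypotheses differ from the published ones in two respects: (ii) asks for one derivative instead of two, and (v) is added. For $\varepsilon=0$, condition (v) would be just (iii).

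Condition (v) follows from (i)–(iii) if the source is bounded. It also follows whenever $g$ is a polynomial plus a function with bounded derivative. If the degree is $n\ge2$, then $\beta_k^{(m)}<\infty$ forces $\mathrm E|s|^{2n}<\infty$, and the supremum is at most a constant times $(1+|s|)^{2n}$. For lower degrees, finite variance suffices.

Hence (v) costs nothing for $\tanh x$, or for any fixed linear combination of the Block EFICA basis functions $x$, $x^3$ and $x/(1+6|x|)^2$. The last of these has no second derivative at zero, so it is covered by Proposition 1 but not by the published statement.

For arbitrary nonlinearities, some addition to the published hypotheses is unavoidable.

**Proposition 2.** *For $d=2$ and $M=1$, there are sources with densities and infinitely differentiable nonlinearities satisfying (i)–(iv), with $\overline\tau_1\neq0$, such that (6) gives $V_{12}=1/47$ while $N^{1/2}\mathbf G_{12}$ converges in distribution to $\mathcal N(0,1/4)$.*

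**Proof.** See Appendix B.

Reading the published statement with the exact start does not remove the difficulty. Take $d=M=2$ and $s_1=\pm1$ with equal probabilities. Let $s_2$ have variances $3/2$ and $1/2$ in the two blocks, and let $h_1$ be $x^3$ and $x$, respectively. The exact start gives $y^+=-s_1$, so $\mathbf G_{12}=0$, whereas (6) equals $1/16$. The two starts do give the same limit in Proposition 1 when $\overline\nu_{k\ell}=\overline\nu_k$, in particular for constant variances.

### 4.2. Optimum weights

In the rest of this section, all sources have unit variance in every block. Then $\alpha_{k\ell}=\overline\mu_k$, and (6) becomes

$$V_k=\overline{\mathrm E}\big[(h_k(s_k)-\overline\mu_ks_k)^2\big]/\overline\tau_k^2. \tag{7}$$

Fix $k$, omit it from the block quantities, and put $\tau^{(m)}=\nu^{(m)}-\mu^{(m)}$ and $\gamma^{(m)}=\beta^{(m)}-(\mu^{(m)})^2$. The next statement is Proposition 2 of [1].

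**Proposition 3.** *Suppose that some $\tau^{(m)}$ is nonzero and that the denominators below do not vanish. Then (7) is minimized by any nonzero multiple of*

$$\lambda_*^{(m)}=\frac{\tau^{(m)}+C\mu^{(m)}}{\beta^{(m)}},\qquad C=\frac{\sum_m\mu^{(m)}\tau^{(m)}/\beta^{(m)}}{\sum_m\gamma^{(m)}/\beta^{(m)}}. \tag{8}$$

**Proof.** See Appendix C.

### 4.3. Optimal performance

Assume (i)–(v), and let each $g_k^{(m)}$ be the true score function. We assume the usual integration-by-parts identities $\mu_k^{(m)}=1$ and $\nu_k^{(m)}=\beta_k^{(m)}=\kappa_k^{(m)}$, and that $\overline\kappa_k=M^{-1}\sum_m\kappa_k^{(m)}>1$ for every $k$. The weights (8) then equal one, and $V_k=1/(\overline\kappa_k-1)$.

Let $\mathbf W$ have the $d$ normalized updates as its rows, with signs chosen so that $\mathbf G\to\mathbf I$. Then $\mathbf W\mathbf W^T=\mathbf G\langle\mathbf s\mathbf s^T\rangle\mathbf G^T=\mathbf I+\boldsymbol\Theta$, where $\boldsymbol\Theta$ has zero diagonal and

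$$\boldsymbol\Theta_{k\ell}=\mathbf G_{k\ell}+\mathbf G_{\ell k}+\langle s_ks_\ell\rangle+o_p(N^{-1/2}).$$

The refinement step of [1] takes the $k$-th row of $\mathbf T\mathbf W$, where $\mathbf T=(\mathbf P(\mathbf I+\boldsymbol\Theta)\mathbf P)^{-1/2}\mathbf P$. Here $\mathbf P$ is diagonal, with $\mathbf P_{kk}=1$ and $\mathbf P_{\ell\ell}=V_k/(V_\ell+1)$ for $\ell\ne k$.

The matrix $\mathbf T$ is smooth in $\boldsymbol\Theta$ near zero, where it equals $\mathbf I$. The identity $\mathbf T(\mathbf I+\boldsymbol\Theta)\mathbf T^T=\mathbf I$ therefore gives $\mathbf T_{k\ell}+\mathbf T_{\ell k}=-\boldsymbol\Theta_{k\ell}+O_p(N^{-1})$. The symmetry of $\mathbf T\mathbf P^{-1}$ gives $\mathbf T_{k\ell}=\mathbf P_{\ell\ell}\mathbf T_{\ell k}$. With $\theta=V_k/(V_k+V_\ell+1)$, the refined gain is thus

$$(\mathbf T\mathbf G)_{k\ell}=(1-\theta)\mathbf G_{k\ell}-\theta\,\mathbf G_{\ell k}-\theta\langle s_ks_\ell\rangle+o_p(N^{-1/2}).$$

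By (5), the three terms are sample means up to $o_p(N^{-1/2})$. These means are uncorrelated, because $\mathrm E[s_j(h_j(s_j)-s_j)]=0$ in each block. Hence $N^{1/2}(\mathbf T\mathbf G)_{k\ell}$ has a centered Gaussian limit with variance

$$(1-\theta)^2V_k+\theta^2(V_\ell+1)=\frac{\overline\kappa_\ell}{\overline\kappa_k\overline\kappa_\ell-1}.$$

This is $N$ times the Cramér–Rao lower bound in Eq. (7) of [1].

## 5. Conclusions

The variance formula for one iteration of block one-unit FastICA follows from the normal equations (3) and one use of the mean value theorem. The argument allows changing variances and needs no fourth moments or second derivatives. It also shows that the term $(\overline\nu_{k\ell}-\overline\nu_k)/2$ in $\alpha_{k\ell}$ comes from the orthogonalization of the starting matrix. The local uniformity condition (v) cannot be omitted in general, but it holds automatically for fixed combinations of the basis functions of Block EFICA.

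## Appendix A. Proof of Proposition 1

Write $s=s_k$, $u=u_k$ and $h=h_k$, and collect the other sources in the vector $\mathbf v$. A product of two distinct sources has zero mean and finite variance, so its sample mean is $O_p(N^{-1/2})$.

*The start.* The matrix $\mathbf R-\mathbf I$ has zero diagonal and is $O_p(N^{-1/2})$. Hence $\mathbf R^{-1/2}=\mathbf I-\frac12(\mathbf R-\mathbf I)+O_p(N^{-1})$, and (4) reads

$$y=u+\eta s+\mathbf b^T\mathbf v,\qquad \eta=O_p(N^{-1}),\qquad \mathbf b=-\tfrac12\langle s\mathbf v\rangle+o_p(N^{-1/2}). \tag{9}$$

The largest value $\rho$ of $\|\mathbf s\|$ in the sample is $o_p(N^{1/2})$, since for each $c>0$

$$\Pr(\rho>cN^{1/2})\le c^{-2}\,\overline{\mathrm E}\big[\|\mathbf s\|^2\,1\{\|\mathbf s\|>cN^{1/2}\}\big]\to0.$$

Also $\langle s^2\rangle\to1$. So, for each $\delta>0$, with probability tending to one, both $u$ and $y$ lie in $\mathcal B_\delta(s)$ at every sample.

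*The linearization.* Put $\omega(x)=(h(x)-h(s))^2+|h'(x)-h'(s)|$. By (ii), (v), the independence of $s$ and $\mathbf v$, and dominated convergence,

$$\overline{\mathrm E}\Big[(1+\|\mathbf v\|^2)\sup_{x\in\mathcal B_\delta(s)}\omega(x)\Big]\to0\quad\text{as }\delta\to0 .$$

Markov's inequality now gives, for any signal $\xi$ lying between $u$ and $y$ at every sample,

$$\big\langle(1+\|\mathbf v\|^2)\,\omega(\xi)\big\rangle\to0. \tag{10}$$

Taking $\xi=y$, and using the law of large numbers and the Cauchy–Schwarz inequality, we get

$$\hat\nu\to\overline\nu_k,\qquad \langle sh(y)\rangle\to\overline\mu_k. \tag{11}$$

By the mean value theorem, $h(y)=h(u)+h'(\xi)(y-u)$ for some such $\xi$. Therefore, for $\ell\neq k$,

$$\langle s_\ell h(y)\rangle=\langle s_\ell h(s)\rangle+\langle h'(\xi)s_\ell\mathbf v^T\rangle\mathbf b+\eta\langle h'(\xi)ss_\ell\rangle+\langle s_\ell(h(u)-h(s))\rangle .$$

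Eq. (10) controls the last three terms.

- The vector $\langle h'(\xi)s_\ell\mathbf v\rangle$ tends to $\overline{\mathrm E}[h'(s)s_\ell\mathbf v]$, whose entry at $s_\ell$ is $\overline\nu_{k\ell}$ and whose other entries vanish.
- The next term is bounded in modulus by $|\eta|\rho\langle|h'(\xi)s_\ell|\rangle=o_p(N^{-1/2})$.
- Conditionally on all samples of $s$, the signal $u$ is fixed, so the last term is a mean of independent centered variables. Since $s_\ell$ has variance at most $M$ in each block, its conditional variance is at most $MN^{-1}\langle\omega(u)\rangle=o_p(N^{-1})$. By Chebyshev's inequality, it is $o_p(N^{-1/2})$.

Consequently,

$$\langle s_\ell h(y)\rangle=\langle s_\ell h(s)\rangle+\overline\nu_{k\ell}b_\ell+o_p(N^{-1/2})=O_p(N^{-1/2}). \tag{12}$$

*The normal equations.* Write $y^++\hat\nu y=ps+\mathbf q^T\mathbf v$. Since $\langle\mathbf s\mathbf s^T\rangle\to\mathbf I$, Eqs. (3), (11) and (12) give $p\to\overline\mu_k$. The rows of (3) belonging to $\mathbf v$ are

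$$\langle\mathbf v\mathbf v^T\rangle\,\mathbf q=\langle\mathbf vh(y)\rangle-p\langle s\mathbf v\rangle .$$

The right-hand side is $O_p(N^{-1/2})$, and the matrix on the left tends to $\mathbf I$. By (12), the coefficient of $s_\ell$ in $y^+$ is therefore

$$q_\ell-\hat\nu b_\ell=\big\langle s_\ell(h(s)-\overline\mu_ks)\big\rangle+(\overline\nu_{k\ell}-\overline\nu_k)\,b_\ell+o_p(N^{-1/2}). \tag{13}$$

The coefficient of $s$ in $y^+$ tends to $\overline\mu_k-\overline\nu_k$, so $\|\mathbf w^+\|^2=\langle(y^+)^2\rangle\to\overline\tau_k^2$. Inserting $\mathbf b$ from (9) into (13) proves (5). The central limit theorem then gives a Gaussian limit with variance $\overline{\mathrm E}[s_\ell^2(h(s)-\alpha_{k\ell}s)^2]/\overline\tau_k^2$, and expanding the square gives (6).

For the exact start, $y=s$ and $\mathbf b=\mathbf 0$. Then (11) is the law of large numbers and (12) holds with no remainder, so (v) is not needed. Eq. (13) gives the last assertion. ∎

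## Appendix B. Proof of Proposition 2

We add to a harmless nonlinearity a term that vanishes on the support of $s_1$ but is so steep just outside it that the iteration stalls.

Let $s_1=J+U$, where $U$ is uniform on $[-\frac14,\frac14]$ and $J$ is an independent symmetric integer variable. Let $J$ take every integer value with positive probability, and have variance $47/48$ and a finite sixth moment. Let $s_2$ be Laplacian with unit variance, $g_2(x)=x^3$, and both weights equal to one.

Choose a smooth $1$-periodic function $f$ with $f(x)=x$ on $[-\frac14,\frac14]$. Choose also a smooth $\chi\ge0$, supported in $[0,\frac14]$, with $\chi(x)=e^{-1/x}$ on $(0,\frac18]$. Put

$$g_1=f+\varphi,\qquad \varphi(x)=\sum_{j\ge1}K_j\,\chi(x-c_j),\qquad c_j=j+\tfrac14,$$

with constants $K_j>0$ to be chosen. The sum is locally finite, so $g_1$ is smooth. Both $\varphi$ and $\varphi'$ vanish on the support of $s_1$. Hence $\mu_1=\beta_1=1/48$ and $\nu_1=1$, and (6) gives $V_{12}=1/47$.

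The start $y=as_1+bs_2$ does not depend on the $K_j$. By (9) and the moment assumptions, $a-1=O_p(N^{-1/2})$, and $N^{1/2}b$ converges in distribution to $\mathcal N(0,1/4)$. The sixth moments give $\rho=o_p(N^{1/6})$, so the largest value $t$ of $|y-s_1|$ is $o_p(N^{-1/3})$. When $t<\frac18$, a sample of $y$ in $(c_j,c_j+\frac14]$ lies within $t$ of $c_j$, where $\chi(x)=x^2\chi'(x)$. On that event, at all samples and for all $j$,

$$\chi'(y-c_j)\ge0,\qquad 0\le\varphi(y)\le t^2\varphi'(y). \tag{14}$$

Fix $j$ and $L>0$. With probability tending to one, the samples with $c_j-N^{-1/2}\le s_1\le c_j$ include one with $s_2>L$ and one with $s_2<-L$. At one of these two,

$$t\ge y-c_j\ge L|b|-N^{-1/2}-|a-1|c_j .$$

Letting $N\to\infty$ and then $L\to\infty$ shows that $Z_{j,N}=\langle\chi'(y-c_j)\rangle$ is positive with probability tending to one.

Choose $N_1<N_2<\cdots$ such that $\Pr(Z_{j,N}>0)>1-1/j$ for $N\ge N_j$. Then choose $K_j$ so large that $\Pr(K_jZ_{j,N}\ge N)>1-1/j$ for the finitely many $N$ with $N_j\le N<N_{j+1}$. By (14), $D=\langle\varphi'(y)\rangle\ge N$ with probability tending to one, and

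$$\|\langle\mathbf z\varphi(y)\rangle\|\le O_p(\rho)\,t^2D=D\,o_p(N^{-1/2}).$$

The contribution of $f$ to (2) is bounded. Thus $\mathbf w^+=-D(\mathbf w+o_p(N^{-1/2}))$, and $\mathbf G_{12}=-b+o_p(N^{-1/2})$. ∎

## Appendix C. Proof of Proposition 3

Collect the block quantities in vectors $\boldsymbol\lambda$, $\boldsymbol\mu$ and $\boldsymbol\tau$. As in [1], put $\boldsymbol\Gamma=\mathrm{diag}(\beta^{(m)})-\boldsymbol\mu\boldsymbol\mu^T/M$. The numerator of (7) equals $\boldsymbol\lambda^T\boldsymbol\Gamma\boldsymbol\lambda/M$, so $\boldsymbol\Gamma$ is positive semidefinite and $V_k=M\boldsymbol\lambda^T\boldsymbol\Gamma\boldsymbol\lambda/(\boldsymbol\tau^T\boldsymbol\lambda)^2$.

The definition of $C$ gives $\boldsymbol\mu^T\boldsymbol\lambda_*=MC$, whence $\boldsymbol\Gamma\boldsymbol\lambda_*=\boldsymbol\tau\neq\mathbf 0$. By the Cauchy–Schwarz inequality,

$$(\boldsymbol\tau^T\boldsymbol\lambda)^2=(\boldsymbol\lambda_*^T\boldsymbol\Gamma\boldsymbol\lambda)^2\le(\boldsymbol\lambda_*^T\boldsymbol\Gamma\boldsymbol\lambda_*)(\boldsymbol\lambda^T\boldsymbol\Gamma\boldsymbol\lambda).$$

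Hence $V_k\ge M/(\boldsymbol\lambda_*^T\boldsymbol\Gamma\boldsymbol\lambda_*)$, with equality at the nonzero multiples of $\boldsymbol\lambda_*$. ∎

## References

[1] Z. Koldovský, J. Málek, P. Tichavský, Y. Deville, S. Hosseini, Blind separation of piecewise stationary non-Gaussian sources, Signal Processing 89 (2009) 2570–2584.

[2] A. Hyvärinen, Fast and robust fixed-point algorithms for independent component analysis, IEEE Transactions on Neural Networks 10 (3) (1999) 626–634.

[3] P. Tichavský, Z. Koldovský, E. Oja, Performance analysis of the FastICA algorithm and Cramér–Rao bounds for linear independent component analysis, IEEE Transactions on Signal Processing 54 (4) (2006) 1189–1203; corrections, 56 (4) (2008) 1715–1716.

[4] P. Ilmonen, K. Nordhausen, H. Oja, E. Ollila, On asymptotics of ICA estimators and their performance indices, arXiv:1212.3953, 2012.

[5] T. Wei, A convergence and asymptotic analysis of the generalized symmetric FastICA algorithm, arXiv:1408.0145, 2014.

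[6] T. Wei, An overview of the asymptotic performance of the family of the FastICA algorithms, arXiv:1505.07008, 2015.

[7] W.K. Newey, D. McFadden, Large sample estimation and hypothesis testing, in: Handbook of Econometrics, vol. 4, Elsevier, Amsterdam, 1994, pp. 2111–2245.
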